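# On Stochastic Dominance in the Multi-Period Portfolio Choice Problem under Gaussian Return Predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that asset returns are predictable and that, together with their predictors, they follow a Gaussian vector autoregression with known parameters. We ask which normal distributions can be dominated in the first order by unconstrained trading over $T\ge2$ periods. The optimal strategy for an exponential utility dominates none of them, but a path-dependent rescaling of its positions dominates any given deterministic strategy. For a stable autoregression with bounded intercepts and with bounded, uniformly positive definite innovation covariances, we determine the supremum $s_T$ of the Sharpe ratios of the normal distributions that can be dominated. As $T\to\infty$,
$$s_T^2=2C_T-(\rho_T-1-\log\rho_T)+o(1).$$
Here $C_T$ is the optimal certainty equivalent for unit absolute risk aversion and $\rho_T$ is an explicit variance ratio. Under the same assumptions, an exponential investor can dominate any deterministic benchmark with variance of order $T$ at a cost that vanishes faster than every power of $T$.

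## 1 Introduction

The solution of a portfolio choice problem depends on a utility function, and the investor's utility function is rarely known. Strategies are therefore often compared through the distribution functions of terminal wealth. If one of these functions lies everywhere below the other, all investors who prefer more to less agree on the ranking. This is first-order stochastic dominance.

Bodnar, Parolya and Schmid (2012) study an investor with an exponential utility whose returns and predictors follow a Gaussian vector autoregressive (VAR) process. In their empirical section they compare their strategy with the tangency strategy, which treats the returns as independent. The comparison is made through simulated distribution functions and favours the former. This suggests a question that does not involve a utility function. Can predictability be used in a way that every investor prefers to the tangency strategy, and by how much? The tangency strategy has normally distributed terminal wealth, so one has to find the normal distributions that can be dominated.

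The exponential utility problem itself is well understood. It belongs to the risk-sensitive control theory of Whittle (1981). Deák and Rásonyi (2015) solved it for autoregressive prices, and Dolinsky and Zuk (2023, 2026) for general Gaussian markets, including markets with non-traded variables. If $C_T$ is the optimal certainty equivalent for unit risk aversion, then $\sqrt{2C_T}$ is the generalized Sharpe ratio of Hodges (1998); see also Černý (2003).

The cheapest way to attain a distribution in a complete market was found by Dybvig (1988). For incomplete markets, Jouini and Kallal (2001) treat finitely many states, and Bernard and Sturm (2022) give a minimax characterization after a relaxation in the convex order. Dentcheva and Ruszczyński (2006) optimize one-period portfolios under dominance constraints. For sums of independent variables, Aubrun and Nechita (2009) relate eventual dominance to exponential moments. None of these results gives the value in our problem, where the market is incomplete, the returns are dependent, and every nonzero position can produce an arbitrarily large loss.

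We show that, for a stable VAR process with predictable returns and uniformly bounded, nondegenerate parameters, the generalized Sharpe ratio is the long-run threshold for dominance. We also find the exact correction of constant order to its square. The largest fee that can be charged for the use of predictability without losing dominance is of order $T$, and our formula gives it up to $o(1)$. The upper bound starts from Dybvig's rearrangement argument. The main work is to construct a strategy which matches this bound and dominates at every wealth level. To our knowledge, neither the threshold nor such a strategy has been given before.

Section 2 treats a fixed horizon (Theorem 1). Section 3 contains the main result (Theorem 2). Corollary 1 applies it to the tangency strategy, and Corollary 2 gives a closed form for the model without additional predictors. Section 4 has a numerical example and Section 5 a summary.

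## 2 Dominance Problem for a Fixed Investment Horizon

Let $X_t$ be the vector of excess returns of $k$ risky assets, and let $z_t$ be a vector of $p\ge0$ predictors. We assume that $Y_t=(X_t',z_t')'$ satisfies
$$Y_t=\nu_t+\Phi Y_{t-1}+\varepsilon_t,\qquad X_t=LY_t,\qquad L=[I_k\ \ O_{k,p}]. \tag{1}$$
The innovations $\varepsilon_t\sim\mathcal N(0,\Sigma_t)$ are independent. The vectors $Y_0$ and $\nu_t$ and the positive definite matrices $\Sigma_t$ are deterministic. The returns are called *predictable* if $L\Phi\ne0$. We write $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ and $|y|_A^2=y'Ay$.

With deterministic riskless gross returns $R_{f,t}$, terminal wealth is
$$W_T=W_0\prod_{t=1}^TR_{f,t}+H,\qquad H=\sum_{t=0}^{T-1}h_t'X_{t+1}.$$
The position $h_t$ is related to the portfolio weights $w_t$ by $h_t=W_tw_t\prod_{i=t+2}^TR_{f,i}$. A *strategy* is any sequence of $\mathcal F_t$-measurable positions, and $H$ is its *gain*. The tangency strategy has deterministic positions, and hence a normal gain.

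Let $\Lambda$ be the standard normal distribution function and $\Lambda_{m,\sigma}(x)=\Lambda((x-m)/\sigma)$. A gain *dominates* $\mathcal N(m,\sigma^2)$ if $P(H\le x)\le\Lambda_{m,\sigma}(x)$ for all real $x$. Strategies can be scaled, so only $m/\sigma$ matters. We define
$$s_T=\sup\{s:\ \text{some gain dominates }\mathcal N(s,1)\}.$$

We first derive the known solution for the utility $-e^{-\alpha W_T}$ in the form needed below. Let $\mu_t(y)$ and $\Gamma_t$ be the mean and covariance matrix of $(X_{t+1}',\dots,X_T')'$ given $Y_t=y$. Put $j_t=\frac12\mu_t'\Gamma_t^{-1}\mu_t$ and $j_T=0$. Then $S_T=\sqrt{2j_0(Y_0)}$ is the largest Sharpe ratio of a deterministic strategy. The formula for the minimum-norm solution of a linear system gives
$$j_t(y)=\min\Big\{\tfrac12\sum_{u=t+1}^T|y_u-\nu_u-\Phi y_{u-1}|^2_{\Sigma_u^{-1}}:\ y_t=y,\ Ly_u=0\text{ for }u>t\Big\}. \tag{2}$$
For $t<T$ the Hessian $A_t$ of $j_t$ satisfies
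$$\Phi'L'(L\Sigma_{t+1}L')^{-1}L\Phi\le A_t\le\Phi'\Sigma_{t+1}^{-1}\Phi. \tag{3}$$
The lower bound keeps only the first constraint in (2), and the upper bound uses the zero path.

Put $\Omega_t=\Sigma_{t+1}^{-1}+A_{t+1}$, and write the first step of the minimizing path in (2) as $\Psi_ty+\psi_t$. Then $L\Psi_t=0$ and $L\psi_t=0$. Let $\gamma_t(y)$ be the Lagrange multiplier of the first constraint. Expanding around the minimizer gives, for all $y$ and $v$,
$$\tfrac12|v-\nu_{t+1}-\Phi y|^2_{\Sigma_{t+1}^{-1}}+\gamma_t(y)'Lv+j_{t+1}(v)=j_t(y)+\tfrac12|v-\Psi_ty-\psi_t|^2_{\Omega_t}. \tag{4}$$
If the returns in (2) are prescribed to be $x$ instead of $0$, the minimum is $\frac12|x-\mu_t(y)|^2_{\Gamma_t^{-1}}$. Differentiating in $x$ shows that $\gamma_t(y)$ is the first block of $\Gamma_t^{-1}\mu_t(y)$.

Let $G_t=\sum_{u<t}\gamma_u(Y_u)'X_{u+1}$ and $G=G_T$. Let $Q$ be the measure under which $Y_{t+1}|\mathcal F_t\sim\mathcal N(\Psi_tY_t+\psi_t,\Omega_t^{-1})$. Summing (4) over $t$ yields
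$$\frac{dQ}{dP}=e^{C-G},\qquad 2C=2C_T=S_T^2+J_T,\qquad J_T=\sum_{t=1}^{T-1}\log\det(I+\Sigma_tA_t). \tag{5}$$

Under $Q$ the returns are martingale differences, so the relative entropy $\mathrm{KL}(Q\|P)$ equals $C$. If $Ee^{-H}<\infty$, the entropy inequality gives $E_QH^-<\infty$. A martingale transform whose terminal value has an integrable negative part is a martingale (Föllmer and Schied (2011, Theorem 5.14)). Hence
$$Ee^{-H}<\infty\quad\Longrightarrow\quad E_QH=0. \tag{6}$$
By Jensen's inequality, $Ee^{-H}=e^{-C}E_Qe^{G-H}\ge e^{-C}$. Thus the positions $\gamma_t/\alpha$ are optimal, and the certainty equivalent of their gain is $C/\alpha$. The measure $Q$ is the minimal entropy martingale measure (Frittelli (2000)).

For $p=0$ and a constant riskless rate, these positions agree with Corollary 1 of Bodnar et al. (2012). For $p>0$ they differ in general from Theorem 1 of that preprint, whose proof imposes $k+p$ equations on $k$ weights. We do not use that theorem.

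The gain $G$ is a quadratic polynomial in a normal vector. Hence there are independent $Q$-standard normal variables $\xi_i$ with
$$G=\sum_i\big(b_i\xi_i+\tfrac12\kappa_i(\xi_i^2-1)\big),\qquad V=V_T:=\operatorname{Var}_QG=\sum_i\big(b_i^2+\tfrac12\kappa_i^2\big). \tag{7}$$
By (5), the precision matrix of $\xi$ under $P$ is $\operatorname{diag}(1-\kappa_i)$, so $\kappa_i<1$. Whenever $u\kappa_i<1$ for all $i$,
$$\log E_Qe^{uG}=\frac12\sum_i\Big(\frac{u^2b_i^2}{1-u\kappa_i}-u\kappa_i-\log(1-u\kappa_i)\Big), \tag{8}$$
and this equals $C$ at $u=1$. The $\kappa_i$ do not depend on $Y_0$ or the $\nu_t$. When these vanish, $G$ is a homogeneous quadratic form with $Q$-mean zero and $S_T=0$. Therefore
$$\sum_i\kappa_i=0,\qquad-\sum_i\log(1-\kappa_i)=J_T. \tag{9}$$

**Theorem 1.** *Assume (1) with $L\Phi\neq0$, and let $T\ge2$.*

*(a) For every $\alpha>0$, the optimal gain $G/\alpha$ dominates no normal distribution.*

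*(b) Every deterministic strategy $(h_t)$ is dominated by a strategy with positions $c_t\gamma_t(Y_t)$, where $c_t\ge0$ is $\mathcal F_t$-measurable. If $h_{T-1}\ne0$, the two gains have different distributions.*

*(c) $S_T^2\le s_T^2<2C_T$.*

*Proof.* (a) By (3), $J_T>0$. By (9), some $\kappa_i$ is therefore negative. For a suitable $K$ and all large $x$, we have $G\le-x$ whenever $\xi$ lies within distance one of $K\sqrt x$ times the $i$th unit vector. Thus $P(G\le-x)\ge e^{-K'x}$ for some $K'$, which eventually exceeds every normal tail.

(b) Suppose that at time $t$ the investor has an $\mathcal F_t$-measurable plan $\beta$ for all remaining positions. At time $0$ this is the given strategy. Replace the plan by
$$c_t\Gamma_t^{-1}\mu_t(Y_t),\qquad c_t=\big(\beta'\Gamma_t\beta/(2j_t(Y_t))\big)^{1/2}.$$
Execute its first block and carry the rest forward. The denominator is almost surely positive for $t\ge1$, because $L\Phi\ne0$. If it vanishes at $t=0$, take instead a plan with the same variance that trades only in the last period.

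Given $\mathcal F_t$, the total gains of the old and new plans are normal with equal variances. By the Cauchy–Schwarz inequality the new mean is at least the old one. Hence each replacement gives a dominating distribution.

Suppose that $h_{T-1}\ne0$ and that no replacement changes the distribution. By the equality case of the Cauchy–Schwarz inequality, the plan stays deterministic with a nonzero last block. Then $\mu_{T-1}(Y_{T-1})$ lies almost surely on a fixed half-line, which is impossible for a nonconstant normal vector.

(c) Deterministic strategies give $s_T\ge S_T\ge0$. Let $F$ be the distribution function of $G$ under $P$, which is continuous. Put $Z=\Lambda^{-1}(F(G))$ and $n_T=-E_QZ$. The variable $Z$ is standard normal under $P$, and $dQ/dP$ is a decreasing function of $Z$.

If $H$ dominates $\mathcal N(s,1)$, then (6) and the Hardy–Littlewood rearrangement inequality give
$$0=E_QH\ge E_Q(s+Z)=s-n_T.$$
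Let $\pi_T$ be the $Q$-distribution of $Z+n_T$. The relative entropy of the $Q$-distribution of $Z$ with respect to $\mathcal N(0,1)$ equals $n_T^2/2+\mathrm{KL}(\pi_T\|\mathcal N(0,1))$, and it is at most $C$. Hence
$$s_T^2\le n_T^2\le2C-2\,\mathrm{KL}(\pi_T\|\mathcal N(0,1)). \tag{10}$$
If the last term vanished, we would have $dQ/dP=\exp(-n_TZ-n_T^2/2)$. Then $G$ would be normal under $P$, contrary to (a). ∎

Part (a) shows that an ordering seen in simulated distribution functions cannot extend to the whole left tail. Part (b) shows that a change in the size of the positions is enough to obtain it. If $L\Phi=0$, then $J_T=0$ and (10) gives $s_T=S_T$, so dynamic trading does not raise the threshold.

## 3 Dominance Problem for a Long Investment Horizon

In this section we make the following assumption.

**(A)** The spectral radius of $\Phi$ is less than one and $L\Phi\ne0$. The sequence $\nu_t$ is bounded, the eigenvalues of all $\Sigma_t$ lie in a compact subset of $(0,\infty)$, and $Y_0$ is fixed.

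The letters $c$ and $K$ denote positive constants which do not depend on $t$ or $T$ and may change from line to line. We write $x_T\asymp T$ if $cT\le x_T\le KT$, and we put
$$\rho=\rho_T=\frac{V_T}{2C_T}.$$

**Theorem 2.** *Assume (1) and (A). Then $C_T$, $V_T$ and $J_T$ are of exact order $T$, and the following statements hold.*

*(a) As $T\to\infty$,*
$$s_T^2=2C_T-(\rho_T-1-\log\rho_T)+o(1). \tag{11}$$

*(b) Fix $\alpha>0$ and $\delta\in(0,1)$. Let $\sigma_T^2\asymp T$ and $m_T\le(1-\delta)\sigma_T\sqrt{2C_T}$. For all large $T$ there is a gain $H$ which dominates $\mathcal N(m_T,\sigma_T^2)$ and satisfies*
$$-\frac1\alpha\log Ee^{-\alpha H}\ge\frac{C_T}\alpha-e^{-c(\log T)^2}.$$

*Proof.* Put $\ell=\log T$, and let $T$ be large. Steps 1 and 2 give the upper bound in (a). The dominating strategy is built in Steps 4 to 6. It truncates the optimal positions, hedges a nonlinear function of the resulting gain, and then corrects the two extreme tails.

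**Step 1. Uniform bounds.** The matrices $A_t$ and $\Psi_t$ do not depend on the intercepts, so first let these vanish. The minimizing path in (2) is then $y_{u+1}=\Psi_uy_u$, and its cost is at most $K|y|^2$ by (3). Thus $\sum_u|y_u-\Phi y_{u-1}|^2\le K|y|^2$. Since $\sum_i\|\Phi^i\|<\infty$, the quadratic form $q_t(y)=\sum_{u=t}^T|y_u|^2$ satisfies
$$|y|^2\le q_t(y)\le K|y|^2,\qquad q_{t+1}(\Psi_ty)=q_t(y)-|y|^2. \tag{12}$$
It follows that $\|\Psi_{u-1}\cdots\Psi_t\|\le Ke^{-c(u-t)}$.

For general intercepts, put $v=\Psi_ty$ in (4) and compare the linear terms. This gives
$$\nabla j_t(0)=\Psi_t'\nabla j_{t+1}(0)-(\Psi_t-\Phi)'\Sigma_{t+1}^{-1}\nu_{t+1}.$$
Hence $\nabla j_t(0)$ is bounded. By (4), so are $\psi_t$, the coefficients of $\gamma_t$, and $j_t(0)-j_{t+1}(0)$.

Under both $P$ and $Q$, the means of the $Y_t$ are therefore bounded, and the covariance matrix of $(Y_1',\dots,Y_T')'$ lies between $cI$ and $KI$. Consequently $c\le1-\kappa_i\le K$. From (2) and (3) we get $S_T^2\le KT$ and $J_T\asymp T$. Now (7)–(9) give
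$$C\asymp T,\qquad V\asymp T,\qquad\sum_i\kappa_i^2\asymp T,$$
and
$$\log E_Qe^{uG}=\tfrac12u^2V+O(|u|^3T)\qquad\text{for }|u|\le c. \tag{13}$$
In particular, $G/\sqrt V$ is asymptotically standard normal under $Q$.

**Step 2. The upper bound in (a).** By (5), $F(g)=e^{-C}E_Q[e^G;G\le g]$. For every $\eta>0$ this gives
$$e^{-\eta\sqrt V}\,Q(g-\eta\sqrt V<G\le g)\le e^{C-g}F(g)\le1.$$
The probability on the left stays away from zero when $g/\sqrt V$ is bounded. Hence $\log F(G)=G-C+o_Q(\sqrt T)$. Since $-\log\Lambda(-z)=z^2/2+O(\log z)$ as $z\to\infty$,
$$Z=-\sqrt{2C}+G/\sqrt{2C}+o_Q(1).$$

Take a subsequence along which $\rho_T\to\rho_*$ and $\mathrm{KL}(\pi_T\|\mathcal N(0,1))$ is bounded. The $\pi_T$ are then tight. By the last display, each of their limit points is normal with variance $\rho_*$. Lower semicontinuity of relative entropy gives
$$\liminf2\,\mathrm{KL}(\pi_T\|\mathcal N(0,1))\ge\rho_*-1-\log\rho_*.$$
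Together with (10), this proves the inequality "$\le$" in (11).

**Step 3. The lower tail of $G$.** We show that, uniformly for $|g|\le2\sqrt T\ell^3$,
$$P(G\le g)\le\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-C+g-\frac{g^2}{2V}\Big). \tag{14}$$
We use exponential tilting as in Bahadur and Ranga Rao (1960). Put $u=g/V$ and $dQ_u=e^{uG}dQ/E_Qe^{uG}$. Under $Q_u$, the variable $G$ has the form (7) up to an additive constant, with coefficients $\tilde b_i=b_i(1-u\kappa_i)^{-3/2}$ and $\tilde\kappa_i=\kappa_i/(1-u\kappa_i)$. The modulus of its characteristic function at $w/\sqrt V$ is
$$\prod_i(1+w^2\tilde\kappa_i^2/V)^{-1/4}\exp\Big(-\frac{w^2\tilde b_i^2}{2(V+w^2\tilde\kappa_i^2)}\Big).$$
This tends to $e^{-w^2/2}$, uniformly in $g$. We have $|\tilde\kappa_i|\le K$ and $\sum\tilde\kappa_i^2\ge cT$. By concavity of the logarithm, the modulus is therefore at most $(1+K^2w^2/V)^{-cT}\le(1+c'w^2)^{-1}$ for some $c'>0$.

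By Fourier inversion and dominated convergence, the $Q_u$-density of $G$ is at most $(1+o(1))/\sqrt{2\pi V}$. Now (14) follows from (13) and
$$P(G\le g)=e^{-C}\,E_Qe^{uG}\;E_{Q_u}\big[e^{(1-u)G};G\le g\big].$$

**Step 4. Truncation of the positions.** Put $\langle y\rangle=1+|y|$ and $q(y)=\sum_{i\ge0}|\Phi^iy|^2$. For a small $\eta>0$ and $\theta\in[0,1]$ define
$$U_t^\theta=\theta\big(j_t-j_t(0)-\eta q_t\big)-(1-\theta)\eta q,$$
$$\Delta_t^\theta(y,v)=\tfrac12|v-\nu_{t+1}-\Phi y|^2_{\Sigma_{t+1}^{-1}}+\theta\gamma_t(y)'Lv+U^\theta_{t+1}(v)-U_t^\theta(y).$$
We claim that, once $\eta$ is fixed small enough,
$$\Delta_t^\theta(y,v)\ge c(|y|^2+|v|^2)-K. \tag{15}$$

For $\theta=1$ put $w=v-\Psi_ty$. By (12), $q_{t+1}(v)\le q_t(y)-|y|^2/2+K|w|^2$. Then (4) gives
$$\Delta_t^1\ge(c-K\eta)|w|^2+\eta|y|^2/2-K,$$
which implies (15). For $\theta=0$ the same argument applies with $w=v-\Phi y$ and $q(\Phi y)=q(y)-|y|^2$. The general case follows because $\Delta_t^\theta$ is affine in $\theta$.

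We now let $\theta$ decrease slowly with the size of the state. For a small $\eta_1>0$, let $\theta(y)$ be the point of $[0,1]$ nearest to $1-\eta_1\log(\langle y\rangle/\ell^3)$. Put $U_t(y)=U_t^{\theta(y)}(y)$. Define $\Delta_t$ like $\Delta_t^\theta$, with $\theta(y)\gamma_t(y)$, $U_{t+1}(v)$ and $U_t(y)$ in the last three terms.

We have $|\theta(y)-\theta(v)|\le\eta_1|\log(\langle y\rangle/\langle v\rangle)|$. If $\langle v\rangle\le\langle y\rangle$, then
$$|\Delta_t-\Delta_t^{\theta(y)}|\le K\eta_1\langle v\rangle^2\log\frac{\langle y\rangle}{\langle v\rangle}\le K\eta_1\langle y\rangle^2.$$
Otherwise,
$$|\Delta_t-\Delta_t^{\theta(v)}|\le K\eta_1\langle y\rangle\langle v\rangle\log\frac{\langle v\rangle}{\langle y\rangle}\le K\eta_1\langle v\rangle^2.$$
We can therefore fix $\eta_1$, independently of $T$, so that (15) holds for $\Delta_t$ as well.

The positions $\tilde\gamma_t(y)=\theta(y)\gamma_t(y)$ satisfy $|\tilde\gamma_t|\le K\ell^3$. Let $\tilde G_t$ be their gain up to time $t$, and let $[\tilde G]_t$ be the sum of the squared increments of this gain. Define
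$$d\tilde Q=e^{C-\tilde G_T}dP,\qquad D_0=\{\max_{t\le T}\langle Y_t\rangle>\ell^3\}.$$
Outside $D_0$ we have $\tilde G_t=G_t$ for all $t$, and $\tilde Q$ agrees with $Q$. We show that there is $c_0>0$ such that, for every fixed $M\ge0$ and large $T$,
$$\int\exp\big(M[\tilde G]_T/T+c_0\ell^6\,1_{D_0}\big)\,d\tilde Q\le K_M. \tag{16}$$

Consider the kernels $k_t=a_te^{-\Delta_t}$ and $k_t^*=a_te^{-\Delta_t^1}$, where the numbers
$$a_t=\det(\Omega_t/2\pi)^{1/2}e^{j_t(0)-j_{t+1}(0)}$$
are bounded. We regard kernels as operators on bounded functions with the supremum norm.

By (4), $k_t^*(y,v)$ is the transition density of $Q$ multiplied by $e^{\eta q_{t+1}(v)-\eta q_t(y)}$. Thus (15) gives
$$E_Q\big[e^{\eta q_{t+1}(Y_{t+1})}\,\big|\,Y_t=y\big]\le Ke^{\eta q_t(y)-c|y|^2}\le\tfrac12e^{\eta q_t(y)}+K'.$$
Iteration shows that all products $k_t^*\cdots k_u^*$ have norm at most $K$.

Next put
$$\omega_t(y,v)=\exp\big(M(\tilde\gamma_t(y)'Lv)^2/T+c_0\ell^61_{\{\langle v\rangle>\ell^3\}}\big).$$
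If $\langle y\rangle,\langle v\rangle\le\ell^3$, then $k_t=k_t^*$ and $0\le\omega_t-1\le K_M\langle y\rangle^2\langle v\rangle^2/T$. For all other pairs, both $k_t\omega_t$ and $k_t^*$ are at most $Ke^{-c(|y|^2+|v|^2)}$, provided $c_0$ is small. Here we use (15) and $|\tilde\gamma_t|^2/T\to0$. These pairs contribute at most $Ke^{-c\ell^6}$ to the norm. Hence $\|k_t\omega_t-k_t^*\|\le K_M/T$. Expanding the product gives
$$\Big\|\prod_{t=0}^{T-1}(k_t\omega_t)\Big\|\le\sum_{i=0}^T\binom TiK^{i+1}(K_M/T)^i\le Ke^{KK_M}.$$

Along a path, $\prod_tk_t(Y_t,Y_{t+1})$ equals the Lebesgue density of $\tilde Q$ multiplied by $e^{-\eta q_0(Y_0)-U_T(Y_T)}$. Since $U_T\le0$, this factor is bounded below, and (16) follows.

Finally, put $r=\sqrt T\ell^2$ and
$$D_1=D_0\cup\{|[G]_T-V|>T^{3/4}\},\qquad D_2=\{\max_{t\le T}|\tilde G_t|>r\}.$$
A polynomial $N$ of degree at most $d$ in normal variables satisfies $Q(|N|>u\|N\|_2)\le\exp(-c_du^{2/d})$ for $u\ge2$ (Janson (1997, Theorem 6.7)). We have $E_QG_t^2\le V=E_Q[G]_T$. The derivative of $[G]_T$ in $Y_t$ is a cubic polynomial in $Y_{t-1},Y_t,Y_{t+1}$ with bounded coefficients. The Gaussian Poincaré inequality and Step 1 therefore give $\operatorname{Var}_Q[G]_T\le KT$. Applying the tail bound to $[G]_T-V$ and to each $G_t$, and using (16) on $D_0$, we obtain
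$$\tilde Q(D_1)\le e^{-c\ell^6},\qquad\tilde Q(D_2)\le e^{-c\ell^2},\qquad\int d\tilde Q\le1+e^{-c\ell^6}. \tag{17}$$

**Step 5. Hedging a function of the gain.** Fix $B\ge2$, and let $a$ be a number, possibly depending on $T$, with $|a|\le BV/C$. Put
$$f(g)=g+\frac{ag^2}V+\frac{4B}C(|g|-r)_+^2.$$
Let $H_t$ be the gain up to time $t$ of the positions $\dot f(\tilde G_t)\tilde\gamma_t(Y_t)$, where $\dot f$ is the derivative of $f$. Taylor's formula, applied to each increment, gives
$$H_t\ge f(\tilde G_t)-\frac aV[\tilde G]_t-\frac{4B}C[\tilde G]_t1_{D_2}. \tag{18}$$
Since $(|g|-r)_+^2\ge g^2/2-r^2$, it follows that
$$H_t\ge\tilde G_t+\frac BC\tilde G_t^2-K\big(\ell^4+[\tilde G]_t/T\big). \tag{19}$$

For $\lambda>0$ and all $g$,
$$g\le\lambda(g+Bg^2/C)+\frac{(1-\lambda)^2C}{4\lambda B}.$$
We insert this and (19) into $dP=e^{\tilde G_T-C}d\tilde Q$, and apply the Cauchy–Schwarz inequality and (16). For every event $D$ and $0<\lambda\le2$ this gives
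$$P(H_T\le x,D)\le\exp\Big(-C+\lambda x+\frac{(1-\lambda)^2C}{4\lambda B}+K\ell^4\Big)\tilde Q(D)^{1/2}. \tag{20}$$
The choice $\lambda=B^{-1/2}$ yields
$$P(H_T\le x)\le\exp\big(-C+(x+C)/\sqrt B\big). \tag{21}$$

**Step 6. The extreme tails.** Let $m\ge0$, $\sigma^2\asymp T$ and $m_1=m+\sigma^2+2C$. Suppose that
$$m_1+2C\le\tfrac12\sqrt B\,C,\qquad\limsup_{T\to\infty}\ \sup_{-C/B\le x\le m}\frac{P(H_T\le x)}{\Lambda_{m,\sigma}(x)}<1. \tag{22}$$
We construct a gain $H^\dagger$ which, for large $T$, dominates $\mathcal N(m,\sigma^2)$ and satisfies
$$Ee^{-H^\dagger}\le Ee^{-H_T}+2e^{-2C}. \tag{23}$$

Let $\tau$ be the first $t$ with $\sum_{u=1}^t|Y_u|^2>T\ell$. By Step 1, $E\exp(c\sum_{u\le T}|Y_u|^2)\le e^{KT}$, so $P(\tau\le T)\le e^{-cT\ell}$. For $t<\tau$ we have $|\tilde G_t|\le KT\ell^{7/2}$ and $[\tilde G]_t\le KT\ell^7$. Before $\tau$, the positions of $H$ are therefore at most $\ell^7$ in norm, and (19) gives $H_t\ge-C/(4B)-K\ell^7$. Hence
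$$H_{\tau\wedge T}\ge-\frac C{2B}-\ell^7\max_{t\le T}|Y_t|. \tag{24}$$

Define $\mathcal E=\{\tau\ge T,\ H_{T-1}\ge m_1\}\in\mathcal F_{T-1}$. By (21) and (22), $P(H_T\le m_1+C)\le e^{-C/2}$. On $\{\tau\ge T\}$ we have $|H_T-H_{T-1}|\le\ell^7|Y_T|$. Thus $P(\mathcal E)\to1$.

The new strategy follows $H$ and stops trading at $\tau$, with one exception. On $\mathcal E$, its last position is in the first asset only. This position is chosen so that the last increment has conditional variance $\sigma^2$ and a nonnegative conditional mean. Call the resulting gain $H^\dagger$.

Put $w=(m_1-m)/\sigma$, which tends to infinity. Log-concavity of $\Lambda$ gives
$$\Lambda_{m_1,\sigma}(x)\le2\Lambda(-w)\Lambda_{m,\sigma}(x)\quad\text{for }x\le m,$$
$$1-\Lambda_{m_1,\sigma}(x)\ge2\Lambda(w)\big(1-\Lambda_{m,\sigma}(x)\big)\quad\text{for }x>m.$$
For $x>m$ we have $P(H^\dagger>x)\ge P(\mathcal E)(1-\Lambda_{m_1,\sigma}(x))$, so the dominance inequality holds there. For $x\le m$,
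$$P(H^\dagger\le x)\le P(H_{\tau\wedge T}\le x)+2\Lambda(-w)\Lambda_{m,\sigma}(x).$$
The first term on the right is handled in two ranges.

- For $-C/B\le x\le m$, it is at most $P(H_T\le x)+e^{-cT\ell}$. Here $\Lambda_{m,\sigma}(x)\ge e^{-KT}$, so (22) applies.
- For $x<-C/B$, it is at most $KTe^{-cx^2/\ell^{14}}$ by (24). Here $\Lambda_{m,\sigma}(x)\ge e^{-Kx^2/T}$, so the ratio tends to zero uniformly.

This proves dominance.

The event $\mathcal E$ contributes at most $e^{-m_1+\sigma^2/2}\le e^{-2C}$ to $Ee^{-H^\dagger}$. By (24) and the Cauchy–Schwarz inequality, the event $\{\tau<T\}$ contributes at most $\exp(C+K\ell^{14}-cT\ell)\le e^{-2C}$. Elsewhere $H^\dagger=H_T$. This proves (23).

**Step 7. The lower bound in (a).** Fix $\delta>0$ and put
$$a=\frac{\rho-1}2+\delta,\qquad d=\frac{\rho-1-\log\rho}2+2\delta,\qquad m=2C-d,\qquad\sigma^2=2C.$$
The numbers $a$ and $d$ are bounded. Choose $B\ge256$ with $|a|\le BV/C$ for all large $T$. The first condition in (22) then holds, and we verify the second.

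The usual bounds for Mills' ratio give
$$\Lambda_{m,\sigma}(x)\ge cT^{-1/2}\exp\Big(-C+x-\frac{x^2}{4C}\Big)\quad\text{for }-C\le x\le m, \tag{25}$$
$$\Lambda_{m,\sigma}(x)=\frac{1+o(1)}{\sqrt{4\pi C}}\exp\Big(-C+x+d-\frac{x^2}{4C}\Big)\quad\text{for }|x|\le\sqrt T\ell^3. \tag{26}$$
Here and below the error terms are uniform in $x$.

For $-C\le x\le m$, take $\lambda=1-x/(3C)\in[1/3,4/3]$ in (20). The exponent there is at most
$$-C+x-\frac{x^2}{4C}-\frac{x^2}{24C}+K\ell^4.$$
By (25), it follows that $P(H_T\le x)=o(\Lambda_{m,\sigma}(x))$ when $|x|\ge\sqrt T\ell^3$. By (17), it also follows that $P(H_T\le x,D_1)=o(\Lambda_{m,\sigma}(x))$ on the whole range.

It remains to consider $|x|\le\sqrt T\ell^3$ outside $D_1$. There $\tilde G_T=G$ and $[G]_T/V=1+o(1)$. We claim that $H_T\le x$ implies
$$G\le g(x)+o(1)+K1_{D_2},\qquad\text{where }g(x)=x+a-ax^2/V. \tag{27}$$
This is immediate if $G<x-\ell^7$. Otherwise (19) gives $x-\ell^7\le G\le x+K\ell^4$. Then $G^2/V=x^2/V+o(1)$, and (27) follows from (18).

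Since $1/(4C)=\rho/(2V)$, formulas (14) and (26) give, for bounded $u$,
$$
\begin{aligned}
\frac{P(G\le g(x)+u)}{\Lambda_{m,\sigma}(x)}
&\le\frac{1+o(1)}{\sqrt\rho}\exp\Big(u+a-d-\Big(a+\frac{1-\rho}2\Big)\frac{x^2}V\Big)\\
&=(1+o(1))\exp\Big(u-\delta-\frac{\delta x^2}V\Big).
\end{aligned}
\tag{28}
$$
If $|x|\ge\sqrt{T\ell}$, the right side tends to zero, which covers both values of the indicator in (27).

If $|x|\le\sqrt{T\ell}$, the complement of $D_2$ contributes at most $(e^{-\delta}+o(1))\Lambda_{m,\sigma}(x)$, by (27) and (28). By (17), (26) and (27), the event $D_2$ contributes at most
$$e^{-C+g(x)+K}\tilde Q(D_2)\le T^Ke^{-c\ell^2}\Lambda_{m,\sigma}(x)=o(\Lambda_{m,\sigma}(x)).$$

The upper limit in (22) is therefore at most $e^{-\delta}$. By Step 6,
$$s_T^2\ge\frac{(2C-d)^2}{2C}\ge2C-(\rho-1-\log\rho)-4\delta$$
for large $T$. Since $\delta$ is arbitrary, (11) follows.

**Step 8. Part (b).** By scaling we may take $\alpha=1$, and we may increase $m$ to $(1-\delta)\sigma\sqrt{2C}$. Take $a=0$. Choose $B\ge2$ so large that
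$$\frac C{B\sigma}\le\frac\delta2\sqrt{2C},\qquad\frac{m_1+2C}{\sqrt B}\le\frac{\delta C}4.$$
For $-C/B\le x\le m$ we then have
$$\Lambda_{m,\sigma}(x)\ge\Lambda\big(-(1-\delta/2)\sqrt{2C}\big)\ge e^{-(1-\delta/2)C}.$$
On the other hand, (21) gives $P(H_T\le x)\le e^{-(1-\delta/4)C}$. Thus (22) holds, and $H^\dagger$ dominates $\mathcal N(m,\sigma^2)$.

Since $f(g)\ge g$, formulas (16)–(18) and the Cauchy–Schwarz inequality give
$$e^CEe^{-H_T}\le\int\exp\Big(\frac{4B}C[\tilde G]_T1_{D_2}\Big)d\tilde Q\le1+e^{-c\ell^2}.$$
Together with (23), this completes the proof. ∎

The number $n_T$ in (10) is Dybvig's bound for a complete market with pricing kernel $dQ/dP$. The proof shows that $n_T^2-s_T^2\to0$. For this problem, the inability to trade the predictors or to trade between dates has asymptotically no cost. The bound (28) is tight only for gains of order at most $\sqrt T$, so the threshold is decided by outcomes near break-even, far below the benchmark's mean.

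We now return to the comparison with the tangency strategy.

**Corollary 1.** *Assume (1) and (A). Consider deterministic positions with $\sum_t|h_t|^2\asymp T$, such as a nonzero constant tangency position, and let $\mathcal N(m_T,\sigma_T^2)$ be the distribution of their gain.*

*(a) The supremum of the fees that can be deducted at time $T$ from some strategy, while it still dominates this benchmark, is*
$$\sigma_T\sqrt{2C_T}-m_T-\frac{\sigma_T}{2\sqrt{2C_T}}(\rho_T-1-\log\rho_T)+o(1).$$
*It is of exact order $T$.*

*(b) For fixed $\alpha$ and large $T$, the requirement to dominate the benchmark lowers the optimal certainty equivalent of an exponential investor by at most $e^{-c(\log T)^2}$.*

*Proof.* Step 1 gives $\sigma_T^2\asymp T$. By scaling, the supremum in (a) is $\sigma_Ts_T-m_T$, and we insert (11). Moreover, $|m_T|\le\sigma_TS_T$ and $2C_T-S_T^2=J_T\asymp T$. This gives the order of the fee and verifies the assumption of Theorem 2(b). ∎

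Without additional predictors, the threshold has a closed form.

**Corollary 2.** *Assume (1) and (A) with $p=0$, $\nu_t=\nu$ and $\Sigma_t=\Sigma$. Put*
$$\Omega=\Sigma^{-1}+\Phi'\Sigma^{-1}\Phi,\qquad\beta=(I-\Phi')\Sigma^{-1}\nu,\qquad\zeta=\nu'\Sigma^{-1}\nu+\log\det(\Sigma\Omega),$$
$$\rho_*=\frac{\beta'\Omega^{-1}\beta+\operatorname{tr}(\Omega^{-1}\Sigma^{-1}\Phi\,\Omega^{-1}\Phi'\Sigma^{-1})}{\zeta}.$$
*Then*
$$s_T^2=(T-1)\zeta+|\nu+\Phi Y_0|^2_{\Sigma^{-1}}-(\rho_*-1-\log\rho_*)+o(1).$$

*Proof.* The only admissible path in (2) has $y_u=0$ for $u>t$. Hence $\Psi_t=0$, $\psi_t=0$ and $2C_T=(T-1)\zeta+|\nu+\Phi Y_0|^2_{\Sigma^{-1}}$. Under $Q$, the vectors $X_1,\dots,X_{T-1}$ are independent with distribution $\mathcal N(0,\Omega^{-1})$. For $t\le T-2$, formula (4) gives $\gamma_t(y)=\beta+\Sigma^{-1}\Phi y$. Summing the variances of the martingale increments of $G$ gives $V_T=T\zeta\rho_*+O(1)$. Now apply (11). ∎

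## 4 Numerical Study

We consider one asset whose excess return, measured in innovation standard deviations, satisfies
$$X_t-\mu=\phi(X_{t-1}-\mu)+\varepsilon_t,\qquad\mu>0,\quad0<|\phi|<1.$$
Here $\nu=\mu(1-\phi)$, and Corollary 2 gives
$$\zeta=\nu^2+\log(1+\phi^2),\qquad\rho_*=\frac1\zeta\Big(\frac{\nu^2(1-\phi)^2}{1+\phi^2}+\frac{\phi^2}{(1+\phi^2)^2}\Big).$$
The gain of the tangency strategy has a Sharpe ratio asymptotic to $\nu\sqrt T$, while $s_T\sim\sqrt{\zeta T}$. The fee in Corollary 1, divided by the expected gain of the benchmark, tends to $\sqrt\zeta/\nu-1$.

The table shows these long-horizon limits for the illustrative weekly value $\mu=0.06$. The Sharpe ratios are annualized.

| $\phi$ | Tangency strategy, $\sqrt{52}\,\nu$ | Dominance threshold, $\sqrt{52\zeta}$ | Correction, $\rho_*-1-\log\rho_*$ | Fee / expected benchmark gain |
|---:|---:|---:|---:|---:|
| −0.10 | 0.48 | 0.86 | 0.0012 | 0.81 |
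| 0.05 | 0.41 | 0.55 | 0.0018 | 0.33 |
| 0.10 | 0.39 | 0.82 | 0.0016 | 1.10 |
| 0.20 | 0.35 | 1.47 | 0.0030 | 3.25 |

With an autocorrelation of $0.1$ and a sufficiently long horizon, a manager could deduct the entire expected gain of the tangency strategy and still deliver a distribution that dominates it. The constant correction is small in all four cases.

## 5 Summary

In a Gaussian VAR model with predictable returns, the strategy that maximizes an exponential utility never dominates the tangency strategy, although a rescaling of its positions does. Under Assumption (A), dominance can be obtained at a vanishing loss of certainty equivalent. Under the same assumption, the square of the best Sharpe ratio that can be dominated equals the squared generalized Sharpe ratio minus $\rho_T-1-\log\rho_T$, up to $o(1)$. The value of the exponential utility problem thus has a meaning for all investors who prefer more to less.

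The parameters are taken as known, and there are no trading costs or constraints on wealth. Theorem 2 is asymptotic and gives no numerical bound on the horizon from which its strategies dominate. The exact value of $s_T$ at a fixed horizon remains open.
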